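\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm,amsfonts}
\usepackage{cite}
\usepackage[utf8]{inputenc}
\usepackage{enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F_d}
\newcommand{\G}{\mathcal G}
\newcommand{\N}{\mathcal N}
\newcommand{\M}{\mathcal M}

\title{\textbf{A universal deviation inequality and exact asymptotics for the convex discrepancy of log-concave samples in dimension $d\geq 4$}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $D_n$ be the largest difference, over all convex sets, between the empirical measure of $n$ i.i.d.\ points in $\R^d$ and their law. We assume that $d\geq 4$ and that the law has a log-concave density or, more generally, a density $f$ such that $f^{-1/(d+1)}$ is convex. We prove a deviation inequality which gives $\E D_n\leq Cdn^{-2/(d+1)}$ with an absolute constant $C$, as conjectured by Kur, Dagan and Rakhlin. We then show that $n^{2/(d+1)}D_n$ converges almost surely. Up to a factor depending on $d$ only, the limit is the supremum of a weighted affine surface area over convex bodies. By a sharp affine isoperimetric inequality, this limit is largest for the uniform law on an ellipsoid, where it equals $d/2+O(\ln d)$. As an application, for $d\geq4$ the worst-case squared Hellinger risk of the log-concave maximum likelihood estimator is $\min(1,dn^{-2/(d+1)})$ up to absolute constants.
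\end{abstract}

\section{Introduction}

The convex hull of a sample has empirical measure one. Its missing mass is therefore the gap between the empirical and the true measure of one particular convex set. For $n$ uniform points in a convex body $K\subseteq\R^d$, this gap is well understood. Its expectation is largest for ellipsoids \cite{Groemer74} and, after multiplication by $n^{2/(d+1)}$, converges to a limit proportional to the affine surface area of $K$ \cite{Schutt94}. Brunel \cite{Brunel13} proved an exponential deviation inequality at this scale, valid for all $K$, by combining John's ellipsoid with Bronshtein's entropy bound \cite{Bronshtein76}. He noted that his constants are at least exponential in $d$, and suggested a refinement in terms of affine surface area.

Brunel's argument runs over a net of all convex sets, so it is natural to raise both questions for the largest gap over all convex sets. This is the convex, or isotropic, discrepancy $D_n$. It tends to zero for every law with a density \cite{RangaRao62}. For the uniform law on the cube, it is of order $n^{-1/2}$ when $d=2$ \cite{Bolthausen78}, and logarithmic factors appear when $d=3$ \cite{Dudley82}. When $d\geq4$, Schmidt \cite{Schmidt75} and Stute \cite{Stute77} found the order $n^{-2/(d+1)}$ up to a logarithm. The logarithm was removed by Kur, Dagan and Rakhlin \cite{KDR19}, see also Han \cite{Han21}. In \cite{KDR19}, the bound $\E D_n\leq C(d)n^{-2/(d+1)}$ is proved for all log-concave laws. The constant is shown there to be of order $d$ for the uniform law on the ball, and this order is conjectured to hold in general \cite[Remark 5]{KDR19}. We are not aware of any law for which $n^{2/(d+1)}D_n$ was known to converge to a positive limit. In the plane, variational problems for the affine perimeter govern other questions about convex position \cite{Barany97,Barany99}.

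In this paper we answer both questions for $d\geq4$, on a class of laws which contains all log-concave ones. Theorem \ref{ThmDev} is a universal deviation inequality with a constant linear in $d$, and proves the conjecture of \cite{KDR19}. Theorem \ref{ThmLim} shows that $n^{2/(d+1)}D_n$ converges, and expresses the limit through a weighted affine surface area. Theorem \ref{ThmIso} shows that ellipsoids maximize the limit, and that the maximum is $d/2+O(\ln d)$. Finally, Theorem \ref{ThmMLE} applies these tools to the log-concave maximum likelihood estimator. The dimensional factor in the limit is defined by a superadditive problem and is not found in closed form. The constant $d/2$ is obtained only after letting $n\to\infty$.

\section{Statement of the problem and notation}

Throughout, $d\geq4$, and we set
$$m=d-1,\qquad a=\frac{d-1}{d+1}=\frac{m}{m+2}>\frac12 .$$
We write $|\cdot|$ for the Lebesgue measure, $\|\cdot\|$ for the Euclidean norm, $B_d$ for the unit ball and $\beta_d=|B_d|$. The Hausdorff distance is $d_H$, and $h_G$ and $G^\circ$ are the support function and the polar of $G$. A convex body is a compact convex set with nonempty interior. Standard facts of convex geometry can be found in \cite{SchneiderBook}, and the inequalities of Bernstein, McDiarmid and Efron--Stein in \cite{BLM}. The letters $c,C,C_1,\ldots$ denote positive absolute constants, and $C_d$ depends on $d$ only. Unnumbered constants may change from line to line.

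Let $\F$ be the class of upper semicontinuous probability densities $f$ on $\R^d$ such that $f^{-1/(d+1)}:\R^d\to(0,\infty]$ is convex. It contains the uniform densities on convex bodies, the upper semicontinuous versions of all log-concave densities, and heavy-tailed densities such as that of the Cauchy law. For $f\in\F$ and $t>0$, the set $\{f\geq t\}$ is compact and convex, so $f$ attains its maximum.

Let $X_1,X_2,\ldots$ be i.i.d.\ with density $f\in\F$ and law $\mu$. Let $\mu_n$ be the empirical measure of $X_1,\ldots,X_n$, and $\hat K_n$ their convex hull. We study
$$D_n^{\pm}=\sup_{G}\,\pm\big(\mu_n(G)-\mu(G)\big),\qquad D_n=\max(D_n^+,D_n^-),$$
where $G$ ranges over the closed convex sets. Note that $D_n^+\geq 1-\mu(\hat K_n)$. All suprema below are over Borel families, hence measurable for the completed probability.

For a convex body $G$, with generalized Gauss curvature $\kappa$ and surface measure $dS$, let
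$$\Omega_f(G)=\int_{\partial G}\kappa^{\frac1{d+1}}f^{\frac{d-1}{d+1}}\,dS,\qquad A(f)=\sup_G\Omega_f(G),$$
where the supremum is over the convex bodies contained in the support of $f$. We set $\Omega_f(G)=0$ if $G$ has empty interior. If $f$ is uniform on a convex body $K$ of volume one, then $A(f)$ is the largest affine surface area of a convex subset of $K$. Both $A(f)$ and the law of $D_n^\pm$ are affine invariant.

A \emph{centered process with intensity $\nu$} is a random signed measure $W$ of one of two kinds. Either $W=\Pi-\nu$, where $\Pi$ is a Poisson process with intensity $\nu$, or $W=n(\mu_n-\mu)(\cdot\cap S)$ and $\nu=n\mu(\cdot\cap S)$ for some Borel set $S$. A \emph{bracket} is a pair of sets $G^-\subseteq G^+$. It covers the sets lying between them, and its measure is that of $G^+\setminus G^-$.

\section{Deviation inequality for the convex discrepancy}

\begin{theorem}\label{ThmDev}
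There exist absolute constants $c,C>0$ such that, for all $d\geq4$, $n\geq1$ and $x>0$,
\begin{equation}\label{eqDev}
\sup_{f\in\F}\PP\left[D_n>Cd\,n^{-2/(d+1)}+\frac{x}{\sqrt n}\right]\leq e^{-2x^2},
\end{equation}
and
\begin{equation}\label{eqMean}
c\min\big(1,d\,n^{-2/(d+1)}\big)\leq\sup_{f\in\F}\E D_n\leq C\min\big(1,d\,n^{-2/(d+1)}\big).
\end{equation}
The lower bound holds for the uniform density on $B_d$.
\end{theorem}

As in \cite{Brunel13}, the proof reduces the problem to Bronshtein's bound in a Euclidean ball. We use Milman's ellipsoid in place of John's. Exponential losses then multiply the entropy and leave the volume error unchanged, and they disappear when the entropy is raised to the power $2/(d+1)$. A related estimate for approximation by polytopes is in \cite{NNR20}.

We need four lemmas. The first is Bronshtein's bound, which we prove in order to control its constant.

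\begin{lemma}\label{LemBron}
Let $R,b,t>0$. The convex functions on a ball of radius $R$ in $\R^m$ which are $b$-Lipschitz and bounded by $bR$ can be split into at most $\exp\big(C^m(bR/t)^{m/2}\big)$ classes of diameter at most $t$ in the uniform norm.
\end{lemma}

\begin{proof}
We may assume that the ball is $B_m$, $b=1$ and $t<2$. The function
$$g^\sharp(y)=\max_{x\in B_m}\big(x\cdot y-g(x)-\|x\|^2/2\big)$$
is convex, and its gradient is $1$-Lipschitz with values in $B_m$. Since $g$ has a subgradient of norm at most one at each point, $g(x)+\|x\|^2/2=\max_{y\in 2B_m}(x\cdot y-g^\sharp(y))$. It is thus enough to classify the functions $g^\sharp$ on $2B_m$.

Let $s=\sqrt t/2$, and let $y_1,\ldots,y_N$ be a maximal $s$-separated subset of $2B_m$, so $N\leq(5/s)^m$. Order it so that each $y_i$, $i>1$, is within $2s$ of an earlier point. Round $g^\sharp(y_i)$ to $s^2\mathbb Z$, and round $\nabla g^\sharp(y_i)$ to a fixed maximal $s$-separated subset of $B_m$. There are at most $(C/s)^{m+2}$ possible outcomes at $y_1$. By Taylor's formula, there are at most $C^m$ at each later point, given the earlier ones. Two functions with the same rounded data differ by at most $4s^2=t$.
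\end{proof}

\begin{lemma}\label{LemBrackets}
Let $K$ be a convex body, $2^{-d}\leq v\leq1$ and $0<\delta\leq1/d$. The compact convex sets $G\subseteq K$ with $|G|\leq v|K|$ are covered by at most $\exp(C_1^d\delta^{-m/2})$ brackets of volume at most $11\,d\,\delta\, v|K|$.
\end{lemma}

\begin{proof}
\emph{Step 1.} Let $U=-U$ be a convex body, and let $M$ be a union of at most $C^d$ translates of $U$. We claim that the nonempty compact convex subsets of $M$ can be split into $\exp(C^d\delta^{-m/2})$ classes, within each of which
\begin{equation}\label{eqSupp}
|h_G-h_{G'}|\leq\delta h_U .
\end{equation}
By Milman's theorem \cite{Milman86}, see \cite[Chapter 7]{Pisier89}, after a linear change of variables both $U$ and $U^\circ$ are covered by $C^d$ translates of $B_d$. Hence $M$ is covered by $C^d$ nonempty convex sets $M_i$, each the intersection of a translate of $U$ with a translate of $B_d$. Fix $p_i\in M_i$. The function $h_G$ is the maximum of the $h_{G\cap M_i}$ over those $i$ for which $G\cap M_i\neq\emptyset$. The function $g_i=h_{(G\cap M_i)-p_i}$ is convex and $2$-Lipschitz, and $|g_i|\leq2h_U$.

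Take a $1/2$-net $\{z_j\}$ of $U$ in its own norm, with at most $5^d$ points. Then $\max_j z_j\cdot u\geq h_U(u)/2$. So every $u\neq0$ has a positive multiple in one of the sets $2U^\circ\cap\{u:z_j\cdot u=1\}$, on which $1\leq h_U\leq2$. Each of these sets is covered by $C^d$ balls of dimension $m$ and radius $4$ centered in it, and $|g_i|\leq12$ on these balls. Record which $M_i$ meet $G$, and the class of each $g_i$ on each ball, given by Lemma \ref{LemBron} with $t=\delta$. This proves the claim.

\emph{Step 2.} By John's theorem we may assume that $B_d\subseteq K\subseteq dB_d$. For nonempty $G$ as in the statement, let $G_1=G+4^{-d}B_d$. By monotonicity of mixed volumes,
$$|G_1|\leq|G|+\big((1+4^{-d})^d-1\big)|K|\leq2v|K|.$$
The mean of $|G_1\cap(2z-G_1)|$ over $z\in G_1$ is $2^{-d}|G_1|$. So $G_1$ contains a translate of a convex body $U_1=-U_1$ with $|U_1|\geq2^{-d}|G_1|$. A packing argument shows that $G_1$ is covered by $C^d$ translates of $U_1/4$ centered in $G_1$. Since $U_1\subseteq(d+1)B_d$ and $|U_1|\geq2^{-d}4^{-d^2}\beta_d$, the body $U_1$ contains $e^{-Cd^2}B_d$.

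There is therefore a symmetric grid of $e^{Cd^3}$ points, independent of $G$, which is a $1/8$-net of $(d+1)B_d$ in the norm of $U_1$. Round a $1/8$-net of $\frac34U_1$ to this grid and take the symmetric convex hull. We get a polytope $U$ with at most $C^d$ vertices, all in the grid, such that $U_1/2\subseteq U\subseteq U_1$. Moreover, $G$ lies in a union $M$ of $C^d$ translates of $U$ centered at grid points. There are at most $\exp(C^d)$ such pairs $(U,M)$. We group the sets $G$ according to their pair, and split each group by Step 1.

\emph{Step 3.} Pick a set $G'$ in each class. For $t\geq0$, let $G'(t)=G'+tU$ and $G'(-t)=\{x:x+tU\subseteq G'\}$. By \eqref{eqSupp}, the class is covered by the bracket $G'(-\delta)\subseteq G'(\delta)$. Where the volume of the parallel body $G'(t)$ is positive, its derivative is $d$ times the mixed volume $V(G'(t),\ldots,G'(t),U)$, see \cite[Section 7.5]{SchneiderBook}. The body $G_1'$ contains $G'$ and a translate of $U$. So the volume of the bracket is at most $2\delta d(1+\delta)^{d-1}|G'_1|\leq4e\,d\,\delta\, v|K|$.
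\end{proof}

The next lemma is the usual chaining bound with brackets; compare \cite[Lemma 1]{KDR19}.

\begin{lemma}\label{LemChain}
Let $W$ be a centered process with intensity $\nu$, and let $\mathcal A$ be a class of sets of $\nu$-measure at most $v_0$. Suppose that, for $j=0,\ldots,J$, it is covered by at most $e^{H_j}$ brackets of $\nu$-measure at most $v_j=2^{-j}v_0$, where $1\leq H_0\leq\dots\leq H_J$. Then
$$\E\sup_{G\in\mathcal A}|W(G)|\leq v_J+C\sum_{j=0}^J\Big(\sqrt{v_jH_j}+H_j\Big).$$
\end{lemma}

\begin{proof}
Let $G_j^-\subseteq G\subseteq G_j^+$ be a bracket of level $j$. Then $W(G_J^-)-v_J\leq W(G)\leq W(G_J^+)+v_J$. Write $W(G_J^\pm)$ as the sum of $W(G_0^\pm)$ and the increments $W(G_j^\pm)-W(G_{j-1}^\pm)$. The term of level $j$ is the integral against $W$ of one of at most $2e^{2H_j}$ functions. Each of them is bounded by one and supported on a set of measure at most $3v_j$. By Bernstein's inequality, the expected maximum of the absolute values of these integrals is at most $C(\sqrt{v_jH_j}+H_j)$.
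\end{proof}

\begin{lemma}\label{LemMax}
Let $W$ be a centered process whose intensity is supported in a convex body $K$ and has density at most $\lambda$. Then, with $G$ ranging over the closed convex sets,
\begin{equation}\label{eqMax}
\E\sup_G|W(G)|\leq Cd\,(\lambda|K|)^a .
\end{equation}
If $\lambda|K|\geq(C_2d)^{(d+1)/2}$ and $2^{-d}\leq v\leq1$, then
\begin{equation}\label{eqMaxRel}
\E\sup_{|G\cap K|\leq v|K|}|W(G)|\leq Cd\,(v\lambda|K|)^a .
\end{equation}
\end{lemma}

\begin{proof}
Let $N=v\lambda|K|$ and $\delta_j=2^{-j}/d$. By Lemma \ref{LemBrackets}, we may apply Lemma \ref{LemChain} with $v_j=11d\delta_jN$ and $H_j=C_1^d\delta_j^{-m/2}$. If $C_2$ is large, then $H_0\leq\delta_0N$. Let $J$ be the last index with $H_J\leq\delta_JN$, so that $\delta_J\leq CN^{-2/(d+1)}$. Since $m\geq3$, both $H_j$ and $v_jH_j$ grow by a factor of at least $\sqrt2$ at each step. The bound of Lemma \ref{LemChain} is thus at most $Cv_J$. This gives \eqref{eqMaxRel}, and also \eqref{eqMax} when $\lambda|K|\geq(C_2d)^{(d+1)/2}$. Otherwise \eqref{eqMax} follows from the trivial bound $2\lambda|K|$.
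\end{proof}

\paragraph{Proof of Theorem \ref{ThmDev}}

After a translation and a dilation, $\max f=f(0)=1$. For $k\geq0$, let
$$S_k=\{e^{-k-1}<f\leq e^{-k}\},\qquad K_k=\{f\geq e^{-k-1}\},\qquad w_k=e^{-k}|K_k| .$$
Then $\sum_ke^{-k}\mathbf 1_{K_k}\leq5f$. Let $V=f^{-1/(d+1)}$. By convexity, $\{V\leq s\}\subseteq s\{V\leq2\}$ for $s\geq1$, and $|\{V\leq2\}|\leq2^{d+1}$. Hence
\begin{equation}\label{eqw}
\mu(S_k)\leq w_k\leq e^{d+2-k/(d+1)},\qquad\sum_kw_k\leq5 .
\end{equation}
It follows that $\sum_kw_k^a\leq C$. Indeed, by H\"older's inequality the first $k_0=3(d+1)^2$ terms contribute at most $5k_0^{2/(d+1)}$, and the others are bounded by a geometric series. Applying \eqref{eqMax} on each $S_k\subseteq K_k$, we get
$$n\,\E D_n\leq Cd\sum_k(nw_k)^a\leq Cd\,n^a .$$
Changing one observation changes $D_n$ by at most $1/n$, so McDiarmid's inequality yields \eqref{eqDev}.

Now let $\mu$ be uniform on $B_d$. The square of a coordinate has the law $\mathrm{Beta}(\frac12,\frac{d+1}2)$, which is stochastically smaller than $\mathrm{Beta}(1,\frac{d+1}2)$. So, for $x\in B_d\setminus\{0\}$, the half-space $\{y:y\cdot x\geq\|x\|^2\}$ has mass at most $\frac12(1-\|x\|^2)^{(d+1)/2}$. If $1-\|x\|^2\leq(dn)^{-2/(d+1)}$, then with probability at least $1-1/(2d)$ it contains no observation, and $x\notin\hat K_n$. Therefore
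\begin{equation}\label{eqBall}
\E D_n^+\geq\E\big[1-\mu(\hat K_n)\big]\geq\Big(1-\frac1{2d}\Big)\Big(1-\exp\big(-\tfrac d2(dn)^{-2/(d+1)}\big)\Big),
\end{equation}
which completes the proof of \eqref{eqMean}.\hfill$\square$

\section{Exact asymptotics for the convex discrepancy}

\begin{theorem}\label{ThmLim}
For every $d\geq4$, there exist $\gamma_d^+,\gamma_d^-\in(0,\infty)$, which depend on $d$ only, such that for every $f\in\F$,
$$n^{2/(d+1)}D_n^\pm\longrightarrow\gamma_d^\pm A(f),\qquad n^{2/(d+1)}D_n\longrightarrow\gamma_dA(f),$$
where $\gamma_d=\max(\gamma_d^+,\gamma_d^-)$. The convergence holds almost surely and in $L^p$ for all $p<\infty$.
\end{theorem}

The proof also locates the sets on which the discrepancy is reached.

\begin{corollary}\label{CorShape}
Suppose that $f\in\F$ has a compact support $K$. Almost surely, if $G_n\subseteq K$ are compact convex sets with $|\mu_n(G_n)-\mu(G_n)|=(1-o(1))D_n$, then every Hausdorff limit point $G_0$ of $(G_n)$ satisfies $\Omega_f(G_0)=A(f)$.
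\end{corollary}

We first define the constants. Fix a sign $\sigma\in\{+,-\}$. Write $\R^d=\R^m\times\R$, $q(x)=\|x\|^2/2$ and $Q=[-\frac12,\frac12]^m$. Let $W_\lambda$ be the centered Poisson process with constant intensity $\lambda$. For a uniformly bounded class $\G$ of functions on a bounded set $P\subseteq\R^m$, let
$$\Phi_\lambda(\G,P)=\E\sup_{g\in\G}\sigma W_\lambda\big(\{(x,y):x\in P,\ g(x)\leq y\leq M(x)\}\big).$$
Here the ceiling $M$ is any bounded Borel function lying above the whole class. Its choice is irrelevant, since $W_\lambda$ is centered. We use two simple properties.
\begin{enumerate}[(a)]
\item \emph{Invariance.} Let $T$ be an invertible linear map, $s>0$, and $\psi$ a bounded Borel function on $P$. If $(x,y)\mapsto(x_0+Tx,\,sy+\psi(x))$ maps the graphs of $\G$ to those of $\G'$, then $\Phi_\lambda(\G',x_0+TP)=\Phi_{\lambda s|\det T|}(\G,P)$.
\item \emph{Monotonicity.} For a fixed class of sets and a centered Poisson process $W$, the quantity $\E\sup\sigma W(G)$ increases with the intensity measure. This is Jensen's inequality, since raising the intensity adds an independent centered process.
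\end{enumerate}

Let $\G_L$ be the class of convex functions on $\R^m$ which are equal to $q$ outside $LQ$. Comparison with the chords parallel to an axis, and with the tangent planes of $q$ outside $LQ$, shows that $|g-q|\leq L^2/8$ for $g\in\G_L$. Set
\begin{equation}\label{eqGamma}
\gamma=\gamma_d^\sigma=\sup_{L>0}L^{-m}\Phi_1(\G_L,LQ)=\sup_{\lambda>0}\lambda^{-a}\Phi_\lambda(\G_1,Q).
\end{equation}
The two suprema agree by (a), with $\lambda=L^{m+2}$. They are finite by \eqref{eqMax}. They are positive because the maximum of two centered variables which are not almost surely equal has positive mean.

Let $\N_\delta$ be the class of convex functions $g$ on $2Q$ with $|g-q|\leq\delta$. For $g_0\in\N_\delta$, let $\M(g_0)$ be the class of convex functions $g$ on $2Q$ such that $g_0\leq g\leq g_0+1$, and $g=g_0$ outside $Q$. The next lemma shows that boundary conditions do not affect the constant.

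\begin{lemma}\label{LemLocal}
For every $\varepsilon>0$, there exists $\delta>0$ such that:
\begin{enumerate}[(i)]
\item $\Phi_\lambda(\N_\delta,Q)\leq(\gamma+\varepsilon)\lambda^a$ for all $\lambda>0$;
\item $\liminf_{\lambda\to\infty}\lambda^{-a}\Phi_\lambda(\M(g_0),Q)\geq\gamma-\varepsilon$ for all $g_0\in\N_\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q_j$ be cubes of side $L$ with disjoint interiors, and let $g_j$ be convex and equal to $q$ outside $Q_j$. The distributional Hessian of $g_j-q$ is at least $-\mathbf 1_{Q_j}I$. So $q+\sum_j(g_j-q)$ is convex, and it is within $L^2/8$ of $q$. Place $\lfloor L'/L\rfloor^m$ such cubes in $L'Q$ and optimize each $g_j$ separately. By (a), each cube contributes $\Phi_1(\G_L,LQ)$. Rescale $L'Q$ to $Q$, let $L'\to\infty$, and then take the supremum over $L$. This gives
\begin{equation}\label{eqSuper}
\liminf_{\lambda\to\infty}\lambda^{-a}\Phi_\lambda(\N_\delta,Q)\geq\gamma\qquad\text{for all }\delta>0 .
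\end{equation}

Let $0<\rho<1/2$ and $Q'=(1-\rho)Q$. Split $Q\setminus Q'$ into at most $C_d\rho^{1-m}$ boxes of diameter at most $\rho$. Over each box, all the graphs of $\N_{2\rho^2}$ lie in one parallelepiped of volume at most $C_d\rho^{m+2}$. We take its top as the ceiling and apply \eqref{eqMax}. Since $(m+2)a=m$, we get
\begin{equation}\label{eqLayer}
|\Phi_\lambda(\G,Q)-\Phi_\lambda(\G,Q')|\leq C_d\,\rho\lambda^a\qquad\text{for all nonempty }\G\subseteq\N_{2\rho^2}.
\end{equation}

Choose a smooth $b:\R^m\to[-1,1]$, equal to $1$ on $Q'$ and to $-1$ outside $Q$. Choose $s\in(0,\rho^2]$ so small that $\rho q+sb$ is convex, and set $\delta=s/3$. For $g_0,g\in\N_\delta$, the function
$$\tilde g=\max\big(g_0,\ (1-\rho)g+\rho q+sb\big)$$
is convex. The second entry is within $\delta$ of $q+sb$, so it is the larger one on $Q'$ and the smaller one outside $Q$. Hence $\tilde g\in\M(g_0)\cap\N_{2\rho^2}$. Over $Q'$, the map $g\mapsto\tilde g$ is of the form considered in (a). Using \eqref{eqLayer} twice, we obtain
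\begin{equation}\label{eqGlue}
\Phi_\lambda(\M(g_0),Q)\geq\Phi_{(1-\rho)\lambda}(\N_\delta,Q)-C_d\,\rho\lambda^a .
\end{equation}
For small $\rho$, (ii) follows from \eqref{eqSuper} and \eqref{eqGlue}. For (i), take $g_0=q$. The functions of $\M(q)$ extend to functions of $\G_1$, so the left side of \eqref{eqGlue} is at most $\gamma\lambda^a$.
\end{proof}

We now pass from the paraboloid to an arbitrary convex body, by covering its boundary with almost parabolic pieces. A similar localization is used in the characterization of affine surface area in \cite{LudwigReitzner99}. Let $W$ be the centered Poisson process with intensity $n\mu$. For a class $\mathcal A$ of convex sets, let $z_n(\mathcal A)=\E\sup_{G\in\mathcal A}\sigma W(G)$. Let $\mathcal C$ be the class of all closed convex sets, and $\mathcal B(G_0,\eta)$ that of the compact convex $G$ with $d_H(G,G_0)<\eta$.

\begin{lemma}\label{LemBody}
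Let $f\in\F$, and let $G_0$ be a nonempty compact convex subset of its support. Then
\begin{equation}\label{eqBody}
\lim_{\eta\to0}\limsup_{n\to\infty}n^{-a}z_n(\mathcal B(G_0,\eta))\leq\gamma\,\Omega_f(G_0)\leq\liminf_{n\to\infty}n^{-a}z_n(\mathcal C).
\end{equation}
\end{lemma}

\begin{proof}
If $G_0$ has empty interior, apply \eqref{eqMax} in $G_0+\eta B_d$, whose volume tends to zero. From now on $G_0$ is a convex body.

\emph{Step 1: charts.} A chart consists of Cartesian coordinates $(x,y)$ and a closed cube $D\subseteq\R^m$ centered at $0$, such that $3D$ lies in the interior of the projection of $G_0$. Let $g_G(x)=\min\{y:(x,y)\in G\}$ and $g_0=g_{G_0}$. The function $g_0$ is Lipschitz on $3D$, and $g_G\to g_0$ uniformly on $3D$ as $G\to G_0$.

Every boundary point is the center of a chart: take the vertical direction pointing to an interior point of $G_0$. So $\partial G_0$ is covered by finitely many graphs $\Gamma_i$ over the interiors of cubes $D_i$. We fix these charts. Let $O_i\subseteq D_i$ be the projection of $\Gamma_i\setminus\bigcup_{j<i}\overline{\Gamma_j}$. The graphs over the open sets $O_i$ are disjoint, and cover $\partial G_0$ up to a null set. Thus
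$$\Omega_f(G_0)=\sum_i\int_{O_i}F,\qquad F(x)=f(x,g_0(x))^a\,\big(\det\nabla^2g_0(x)\big)^{1/(d+1)},$$
where $F$ is computed in the relevant chart.

Fix $\varepsilon\in(0,\gamma)$, and let $\delta$ be given by Lemma \ref{LemLocal}. By Alexandrov's theorem, almost every $x_0$ is a Lebesgue point of $F$ at which $g_0$ has a second order expansion, with Hessian $H$. Let $t\geq0$ be such that $H_t=H+tI$ is positive definite. For $r>0$, set $P=x_0+rH_t^{-1/2}Q$ and
$$\hat g(z)=r^{-2}\Big(g(x)-g_0(x_0)-\nabla g_0(x_0)\cdot(x-x_0)+\tfrac t2\|x-x_0\|^2\Big),\qquad x=x_0+rH_t^{-1/2}z .$$
For small $r$ we have $\hat g_0\in\N_{\delta/2}$ and $\big|\int_PF-F(x_0)|P|\big|\leq\varepsilon|P|$. By (a), this change of variables turns a constant intensity $n\lambda_0$ into $\lambda=n\lambda_0r^{m+2}(\det H_t)^{-1/2}$, and
\begin{equation}\label{eqJac}
\lambda^a=n^a\lambda_0^a(\det H_t)^{1/(d+1)}|P| .
\end{equation}
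We will select disjoint parallelepipeds $P$ by Vitali's covering theorem, in the form where the shape of the covering sets may depend on the point \cite[Chapter IV, \S3]{Saks}.

\emph{Step 2: upper bound on most of the boundary.} At each $x_0$ as above, choose $t>0$ and $\lambda_0>f(x_0,g_0(x_0))$ with $\lambda_0^a(\det H_t)^{1/(d+1)}\leq F(x_0)+\varepsilon$. By upper semicontinuity, $f\leq\lambda_0$ near the graph of $g_0$ over $P$ when $r$ is small. Vitali's theorem gives finitely many such parallelepipeds $P_j$, each inside some $O_i$, whose graphs are disjoint and cover $\partial G_0$ except for a set of area at most $\varepsilon$.

For small $\tau>0$, the layers $T_j=\{(x,y):x\in P_j,\ |y-g_0(x)|\leq\tau\}$ are disjoint, and $f\leq\lambda_0$ on each of them. If $\tau$ is small enough and $G$ is close enough to $G_0$, then in every patch $\hat g_G\in\N_\delta$ and $G\cap T_j=\{(x,y):x\in P_j,\ g_G(x)\leq y\leq g_0(x)+\tau\}$. By (b), Lemma \ref{LemLocal}(i) and \eqref{eqJac}, for small $\eta$,
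\begin{equation}\label{eqGood}
\sum_j\E\sup_{G\in\mathcal B(G_0,\eta)}\sigma W(G\cap T_j)\leq(\gamma+\varepsilon)\,n^a\big(\Omega_f(G_0)+2\varepsilon S(\partial G_0)\big).
\end{equation}

\emph{Step 3: the rest of the boundary.} The set $E=\partial G_0\setminus\bigcup_j\operatorname{int}T_j$ is compact and has area at most $\varepsilon$. We claim that it is covered by the interiors of finitely many convex bodies $R_l$ with $\sum_l|R_l|^a=O(\varepsilon^{1-a})$. In this step, implied constants depend only on $G_0$, the charts and $f$.

It suffices to work in one chart, where the part of $E$ on the graph over $D$ projects onto a compact set $E'$ with $|E'|\leq\varepsilon$. For small $r$, at most $2\varepsilon r^{-m}$ of the cubes $z+rQ$, $z\in r\mathbb Z^m$, meet $E'$. Let $\ell_z$ be a supporting affine function of $g_0$ at $z$, and set
$$t_z=r^2+\sum_{i=1}^m\big(g_0(z+mre_i)+g_0(z-mre_i)-2g_0(z)\big).$$
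The cube $z+2rQ$ lies in the convex hull of the points $z\pm mre_i$, so $0\leq g_0-\ell_z<t_z$ on it. Hence the graph over $z+rQ$ lies in the interior of
$$R_z=\{(x,y):x\in z+2rQ,\ |y-\ell_z(x)|\leq t_z\}.$$
The second differences in $t_z$ are nonnegative, and their sum along any grid line in $2D$ telescopes to $O(r)$. So $\sum_zt_z=O(r^{2-m})$ and $\sum_z|R_z|=O(r^2)$. By H\"older's inequality, the sum of $|R_z|^a$ over the cubes meeting $E'$ is $O\big((\varepsilon r^{-m})^{1-a}r^{2a}\big)$. Since $m(1-a)=2a$, the claim follows.

The sets $T_j$ and $R_l$ together form a neighborhood of $\partial G_0$. For small $\eta$, every $G\in\mathcal B(G_0,\eta)$ coincides with $G_0$ outside this neighborhood, and the corresponding part of $W(G)$ has mean zero. Split $\bigcup_lR_l\setminus\bigcup_jT_j$ into disjoint Borel sets, one inside each $R_l$. By \eqref{eqMax}, they contribute $O(\varepsilon^{1-a}n^a)$ to $z_n(\mathcal B(G_0,\eta))$. Adding \eqref{eqGood} and letting $\varepsilon\to0$ proves the first inequality in \eqref{eqBody}.

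\emph{Step 4: lower bound.} Shrink $G_0$ towards an interior point by a factor tending to one. A lower semicontinuous convex function is continuous along segments issued from an interior point of its domain. So $\Omega_f$ converges to $\Omega_f(G_0)$, by dominated convergence. We may thus assume that $G_0$ lies in the interior of the support, where $f$ is continuous.

Choose open sets $O_i'$ with closures in $O_i$, such that $\sum_i\int_{O_i'}F\geq\Omega_f(G_0)-\varepsilon$. At the points $x_0\in O_i'$ of Step 1 with $F(x_0)>0$, take $t=0$ and $0<\lambda_0<f(x_0,g_0(x_0))$ with $\lambda_0^a(\det H)^{1/(d+1)}\geq F(x_0)-\varepsilon$. Vitali's theorem gives finitely many parallelepipeds $P_j$, with parameters $r_j$, which lie in the sets $O_i'$, are disjoint within each chart, and satisfy $\sum_j\int_{P_j}F\geq\Omega_f(G_0)-2\varepsilon$.

The graphs over different sets $O_i'$ are at positive distance from each other. By allowing only small $r$ in the covering, we may therefore assume that the layers
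$$T_j=\{(x,y):x\in P_j,\ g_0(x)\leq y\leq g_0(x)+r_j^2\}$$
are disjoint, lie in $G_0$, and satisfy $f\geq\lambda_0$.

In each patch, choose any $g_j$ with $\hat g_j\in\M(\hat g_0)$. Extended by $g_0$, it is a convex function. So $G_j=G_0\cap\{y\geq g_j(x)\}$ is convex, and $G_0\setminus G_j\subseteq T_j$. The convex set $G=\bigcap_jG_j$ satisfies
$$W(G)=W\Big(G_0\setminus\bigcup_jT_j\Big)+\sum_jW(G_j\cap T_j).$$
We optimize each $g_j$ separately. By (b), Lemma \ref{LemLocal}(ii) and \eqref{eqJac},
$$\liminf_{n\to\infty}n^{-a}z_n(\mathcal C)\geq(\gamma-\varepsilon)\big(\Omega_f(G_0)-2\varepsilon-2\varepsilon S(\partial G_0)\big).$$
Letting $\varepsilon\to0$ ends the proof.
\end{proof}

\paragraph{Proof of Theorem \ref{ThmLim} and Corollary \ref{CorShape}}

Let $Z_n(\mathcal A)=\sup_{G\in\mathcal A}\sigma n(\mu_n-\mu)(G)$. Realize the Poisson process as $X_1,\ldots,X_N$, where $N$ is an independent Poisson variable with mean $n$. Then $|\E Z_n(\mathcal A)-z_n(\mathcal A)|\leq\E|N-n|\leq\sqrt n$. Since $a>1/2$, McDiarmid's inequality and the Borel--Cantelli lemma give
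\begin{equation}\label{eqTransfer}
n^{-a}\big(Z_n(\mathcal A)-z_n(\mathcal A)\big)\longrightarrow0\quad\text{almost surely and in every }L^p,\ p<\infty .
\end{equation}
In particular, $z_n(\bigcup_i\mathcal A_i)=\max_iz_n(\mathcal A_i)+o(n^a)$ for finite unions.

It remains to show that $n^{-a}z_n(\mathcal C)\to\gamma A(f)$. The lower bound is in Lemma \ref{LemBody}, and together with Theorem \ref{ThmDev} it shows that $A(f)<\infty$. For the upper bound, we use the notation of the proof of Theorem \ref{ThmDev}. Let $\mathcal C_k$ be the class of compact convex subsets of $K_k$. By \eqref{eqMax},
$$z_n(\mathcal C)\leq z_n(\mathcal C_k)+Cd\,n^a\sum_{j>k}w_j^a .$$
Let $\varepsilon>0$. By Lemma \ref{LemBody} and Blaschke's selection theorem, $\mathcal C_k\setminus\{\emptyset\}$ is covered by finitely many balls $\mathcal B$ with $\limsup n^{-a}z_n(\mathcal B)\leq\gamma A(f)+\varepsilon$. Hence $\limsup n^{-a}z_n(\mathcal C_k)\leq\gamma A(f)$, and the theorem follows by letting $k\to\infty$.

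For the corollary, every $G_0\subseteq K$ with $\Omega_f(G_0)<A(f)$ lies in an open ball $\mathcal B$ such that $\limsup n^{-a}z_n(\mathcal B)<\gamma_dA(f)$ for both signs. Countably many of these balls cover all such $G_0$. By \eqref{eqTransfer}, almost surely none of them can contain infinitely many $G_n$.\hfill$\square$

\section{Extremality of ellipsoids}

\begin{theorem}\label{ThmIso}
For every $f\in\F$ and every convex body $G$ contained in its support,
\begin{equation}\label{eqIso}
\int_{\partial G}\kappa^{\frac1{d+1}}f^{\frac{d-1}{d+1}}\,dS\leq d\beta_d^{\frac2{d+1}}\left(\int_Gf\right)^{\frac{d-1}{d+1}},
\end{equation}
with equality when $G$ is an ellipsoid and $f$ is constant on it. Consequently, $\lim_nn^{2/(d+1)}D_n$ is maximized over $\F$ by the uniform density on an ellipsoid. As $d\to\infty$,
\begin{equation}\label{eqConst}
\gamma_d=\frac d{4\pi e}+O(\ln d),\qquad\max_{f\in\F}\,\lim_{n\to\infty}n^{2/(d+1)}D_n=\frac d2+O(\ln d).
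\end{equation}
\end{theorem}

For constant $f$, \eqref{eqIso} is the classical affine isoperimetric inequality. If $f$ is positive and continuous on a convex body $K$ and vanishes outside it, then $n^{2/(d+1)}\E[1-\mu(\hat K_n)]$ tends to a dimensional constant times $\Omega_f(K)$ \cite{BFH10}. For such $f\in\F$, \eqref{eqIso} therefore extends the asymptotic form of Groemer's theorem \cite{Groemer74}.

The exponent in the definition of $\F$ is the best possible for \eqref{eqIso}. If $f$ is proportional to $(1+\theta x_1)^{-p}$ on $B_d$, a Taylor expansion shows that the ratio of the left side to the right side, for $G=B_d$, is
$$1+\frac{ap(d+1-p)}{d(d+1)(d+2)}\,\theta^2+o(\theta^2).$$
So convexity of $f^{-1/p}$ does not suffice for any $0<p<d+1$.

The classical inequality follows from the inequalities of H\"older and Blaschke--Santal\'o, see \cite{Hug96}. In the weighted case, the density and the body call for two different choices of the origin. We reconcile them by a projective map, which appears below through an affine weight $\ell$. First we bound the constants.

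\begin{lemma}\label{LemConst}
For both signs, $\gamma_d^\sigma\leq\dfrac d{4\pi e}+C\ln d$.
\end{lemma}

\begin{proof}
By Rogers \cite{Rogers59}, $\R^m$ has a lattice covering by equal balls with density at most $m^C$. Scale the lattice $\Lambda$ to have determinant $m^7$. By Stirling's formula, its covering radius $r$ satisfies
$$r^2\leq(m^{C+7}/\beta_m)^{2/m}\leq\frac m{2\pi e}+C\ln m .$$
Let $z$ be uniform in a fundamental domain of $\Lambda$. We define a linear operator $T$, depending on $z$ and $\sigma$.

If $\sigma=-$, write $x=\sum_ic_iw_i$ as a convex combination of the vertices of its Delaunay cell in $\Lambda+z$, by a measurable rule which commutes with translations. Set $Tg(x)=\sum_ic_ig(w_i)$. Then $Tg\geq g$ for convex $g$. Also $Tq-q\leq r^2/2$, because the $w_i$ lie on a sphere of radius at most $r$.

If $\sigma=+$, let $w$ be the point of $\Lambda+z$ nearest to $x$, let $s_i$ be the sign of $x_i-w_i$, and set
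$$Tg(x)=g(w)+m\sum_{i=1}^m|x_i-w_i|\big(g(w)-g(w-s_ie_i/m)\big).$$
If $g$ is convex and $u$ is a subgradient at $w$, then $Tg(x)\leq g(w)+u\cdot(x-w)\leq g(x)$. A direct computation gives $q-Tq\leq r^2/2+r/(2\sqrt m)$.

In both cases $Tg(x)=\sum_kc_k(x-z)\,g\big(x+b_k(x-z)\big)$, where the $c_k$ and $b_k$ are $\Lambda$-periodic, $\sum_kc_k=1$, $\sum_k|c_k|\leq Cm^2$ and $\|b_k\|\leq2r+1$. Hence $\E_z\int T\varphi=\int\varphi$ for every continuous $\varphi$ with compact support. Let $g\in\G_L$, $\varphi=g-q$ and $Q^*=(L+4r+2)Q$. Since $Tg-g$ and $Tq-q$ have the same constant sign,
$$\E_z\int_{Q^*}|Tg-g|=\E_z\int_{Q^*}|Tq-q|\leq(r^2/2+C)|Q^*| .$$
Replacing $g$ by $Tg$ can only add Poisson points to the epigraph when $\sigma=+$, and can only remove some when $\sigma=-$. Therefore
\begin{equation}\label{eqT}
\Phi_1(\G_L,LQ)\leq\E_z\Phi_1(T\G_L,Q^*)+(r^2/2+C)|Q^*| .
\end{equation}

Let $H(t)$ be the logarithm of the least number of classes of uniform diameter at most $t$ into which $T\G_L$ can be split. On the ball of radius $R=L\sqrt m$, the functions of $\G_L$ are $R$-Lipschitz and bounded by $R^2$, and they agree outside it. By Lemma \ref{LemBron}, for a suitable $t_0=Cm^3$,
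$$H(t)\leq2^{-m}L^m(t_0/t)^{3/2}\qquad\text{for }t\geq t_0 .$$
The same lemma splits $\G_L$ into at most $\exp(2^{-m}L^m)$ classes of diameter $Cm$. For large $L$, the function $Tg$ is determined by the values of $g$ at no more than $Cm^{-6}L^m$ points of $LQ$. Rounding these values to precision $cm^{-2}$ within each class gives
$$H(1)\leq2^{-m}L^m+Cm^{-6}L^m\ln m\leq Cm^{-5}L^m .$$

All functions of $T\G_L$ are within $t_1$ of $Tq$, where $t_1\leq Cm^2L^2$ is a power of two. Take $Tq+t_1$ as the ceiling, and apply Lemma \ref{LemChain} over the dyadic scales $t\in[1,t_1]$. At scale $t$ we use brackets of measure $2t|Q^*|$ and the entropy $1+H(t)$. The two bounds on $H$ give, uniformly in $z$ and for large $L$,
$$\Phi_1(T\G_L,Q^*)\leq CL^m+C_dL^{1+m/2}.$$
The gluing at the start of the proof of Lemma \ref{LemLocal} shows that the first supremum in \eqref{eqGamma} is also the limit as $L\to\infty$. Since $m\geq3$, \eqref{eqT} yields $\gamma_d^\sigma\leq r^2/2+C$.
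\end{proof}

\paragraph{Proof of Theorem \ref{ThmIso}}

As in Step 4 of Lemma \ref{LemBody}, we may assume that $G$ lies in the interior of the support. Then $V=f^{-1/(d+1)}$ is Lipschitz on $G$. Put the origin at the barycenter of the measure $V^{-(d+2)}\mathbf 1_G\,dx$. Let $\theta$ be the Santal\'o point of $G^\circ$, and set $G^*=(G^\circ-\theta)^\circ$. The Blaschke--Santal\'o inequality gives $|G^\circ||G^*|\leq\beta_d^2$.

The function $\ell(x)=1-\theta\cdot x$ is positive on $G$. For $x\in\partial G$ with outer unit normal $u$, let $h=x\cdot u$. By H\"older's inequality,
\begin{equation}\label{eqHolder}
\Omega_f(G)\leq\left(\int_{\partial G}\kappa h^{-d}\ell\,dS\right)^{\frac1{d+1}}\left(\int_{\partial G}h\ell^{-d}\,dS\right)^{\frac1{d+1}}\left(\int_{\partial G}h\ell f\,dS\right)^{\frac{d-1}{d+1}} .
\end{equation}

The measure $\kappa\,dS$ is the absolutely continuous part of the Gauss curvature measure. So the first integral is at most
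$$\int_{\partial B_d}h_G(u)^{-d}\big(1-\theta\cdot\nabla h_G(u)\big)\,du=d|G^\circ| .$$
The term in $\theta$ vanishes because $h_G^{-d}\nabla h_G$ is the gradient of a function homogeneous of degree $1-d$. Its integral over the sphere is zero, by the divergence theorem on an annulus.

The boundary of $G^*$ consists of the points $x/\ell(x)$, $x\in\partial G$. So the second integral equals $d|G^*|$.

The third integral is the flux of the field $x\ell(x)f(x)$. Since $x\cdot\nabla V(x)\geq V(x)-V(0)$, almost everywhere on $G$ we have
\begin{align*}
\operatorname{div}(x\ell f)&=df-(d+1)V^{-(d+2)}\big((1-\ell)V+\ell\,x\cdot\nabla V\big)\\
&\leq df-(d+1)V^{-(d+2)}\big(V-\ell V(0)\big).
\end{align*}
By the choice of the origin and Jensen's inequality,
$$\int_GV^{-(d+2)}\big(V-\ell V(0)\big)=\int_GV^{-(d+2)}\big(V-V(0)\big)\geq0 .$$
So the third integral is at most $d\mu(G)$, and \eqref{eqIso} follows from \eqref{eqHolder}. Equality for constant $f$ is immediate on a ball, and extends to ellipsoids by affine invariance.

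Thus $\max_{f\in\F}A(f)=d\beta_d^{2/(d+1)}=2\pi e\,(1+O(d^{-1}\ln d))$. The upper bounds in \eqref{eqConst} follow from Theorem \ref{ThmLim} and Lemma \ref{LemConst}. For the lower bounds, \eqref{eqBall} shows that the limit for the ball is at least $(1-\frac1{2d})\frac d2\,d^{-2/(d+1)}=\frac d2-O(\ln d)$.\hfill$\square$

\section{Application to maximum likelihood estimation}

The polytope $\hat K_n$ maximizes the likelihood among uniform laws on convex bodies. Among log-concave densities, the maximizer $\hat f_n$ exists almost surely for $n\geq d+1$, is upper semicontinuous, and is supported on $\hat K_n$ \cite{CSS10}. Let $\mathsf h^2(f,g)=\int(\sqrt f-\sqrt g)^2$. For $d\geq4$, it is shown in \cite{KDR19} that $\E\mathsf h^2(\hat f_n,f)\leq C_dn^{-2/(d+1)}\ln n$, and the logarithm is conjectured there to be unnecessary. No estimator has a worst-case risk of smaller order in $n$ than $n^{-2/(d+1)}$ \cite{KimSamworth16,KDR19}.

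\begin{theorem}\label{ThmMLE}
There exist absolute constants $c,C>0$ such that, for all $d\geq4$ and $n\geq d+1$,
$$c\min\big(1,d\,n^{-2/(d+1)}\big)\leq\sup_{f\text{ log-concave}}\E\,\mathsf h^2(\hat f_n,f)\leq C\min\big(1,d\,n^{-2/(d+1)}\big).$$
\end{theorem}

We reduce the problem to level sets, as in \cite{KDR19}, and treat each shell $S_k$ separately.

\paragraph{Proof of Theorem \ref{ThmMLE}}

Write $g=\hat f_n$ and $\varepsilon=dn^{-2/(d+1)}$. The lower bound follows from $\mathsf h^2(g,f)\geq1-\mu(\hat K_n)$ and \eqref{eqBall}. For the upper bound, we may assume that $\varepsilon\leq1/(4C_2)$. We keep the normalization and notation of the proof of Theorem \ref{ThmDev}.

We first bound $M=\max g$. By \eqref{eqw}, $\mu(\ln^2f)\leq Cd^4$. Take $b=Cd^2$ with $C$ large. By the inequalities of Chebyshev and Markov, the event
$$\mathcal E=\{\mu_n(\ln f)\geq-b,\ D_n\leq1/4\}$$
has probability at least $1-C\varepsilon$. Suppose that $\mathcal E$ occurs and $M\geq1$, and let $s=2b+2\ln M$. Since $\mu_n(\ln g)\geq-b$, the convex set $\{g\geq Me^{-s}\}$ contains at least half of the sample. Its $\mu$-measure, and hence its volume, is at least $1/4$. By log-concavity, its volume is at most $s^d|\{g\geq M/e\}|\leq es^d/M$. It follows that $\ln M\leq Cd^2$ on $\mathcal E$.

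Next we use the standard basic inequality \cite{vdG00}. Concavity of the logarithm gives $\mu_n(\ln\frac{f+g}{2f})\geq0$, while $-\mu(\ln\frac{f+g}{2f})\geq\mathsf h^2(f,\frac{f+g}2)\geq\mathsf h^2(f,g)/16$. Hence
$$\mathsf h^2(f,g)\leq16\,(\mu_n-\mu)\big(\ln(1+g/f)\big).$$
On $S_k$ we have
$$\ln\Big(1+\frac gf\Big)=\int_0^M\mathbf 1_{\{g\geq t\}}\left(\frac1{t+e^{-k-1}}-\int_{e^{-k-1}}^{e^{-k}}\frac{\mathbf 1_{\{f\geq y\}}}{(t+y)^2}\,dy\right)dt .$$
Let $Y_k(v)$ be the supremum of $|(\mu_n-\mu)(G\cap S_k)|$ over the closed convex $G$ with $|G\cap K_k|\leq v|K_k|$, and let $r_k=e^{k/2}|K_k|^{-1}\int_{K_k}\sqrt g$. For $t=e^{-k}u$, Markov's inequality gives $|\{g\geq t\}\cap K_k|\leq r_ku^{-1/2}|K_k|$. Therefore
\begin{equation}\label{eqMLE}
\mathsf h^2(f,g)\leq C\sum_kI_k,\qquad I_k=\int_0^{Me^k}Y_k\big(\min(1,r_ku^{-1/2})\big)\frac{du}{1+u}.
\end{equation}
Moreover $\sum_kw_kr_k\leq5\int\sqrt{fg}\leq5$, because $\sum_ke^{-k/2}\mathbf 1_{K_k}\leq5\sqrt f$.

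If $w_k<2^{-d}$, we use the bound $I_k\leq C(d^2+k)Y_k(1)$, valid on $\mathcal E$, and $\E Y_k(1)\leq C\varepsilon w_k^a$. By \eqref{eqw}, the sum of $(d^2+k)w_k^a$ over these indices is bounded by an absolute constant. So they contribute at most $C\varepsilon$ to $\E[\mathsf h^2(f,g)\mathbf 1_{\mathcal E}]$.

The other indices satisfy $k\leq Cd^2$ and $nw_k\geq(C_2d)^{(d+1)/2}$. For them, \eqref{eqMaxRel} gives $\E Y_k(v)\leq C\varepsilon(vw_k)^a\leq C\varepsilon vw_k$ when $2^{-d}\leq v\leq1$. Splitting the integral at the points $u=4^j(1+r_k^2)$, we get on $\mathcal E$
$$I_k\leq C\sqrt{r_k}\,Y_k(1)+C\sum_{j=0}^dY_k(2^{-j})+Cd^2\,Y_k(2^{-d}).$$
The last two terms have expectation at most $C\varepsilon w_k$. For the first, the Efron--Stein inequality gives $\operatorname{Var}Y_k(1)\leq w_k/n$. Summing over these indices and using the Cauchy--Schwarz inequality,
$$\E\sum_k\sqrt{r_k}\,Y_k(1)\leq\sqrt5\left(\sum_k\frac{\E Y_k(1)^2}{w_k}\right)^{1/2}\leq C\left(\varepsilon^2+\frac{d^2}n\right)^{1/2}\leq C\varepsilon .$$
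By \eqref{eqMLE}, $\E[\mathsf h^2(f,g)\mathbf 1_{\mathcal E}]\leq C\varepsilon$. Since $\mathsf h^2\leq2$ and $\PP[\mathcal E^c]\leq C\varepsilon$, the theorem follows.\hfill$\square$

\end{document}
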